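# Minimax Robust Hypothesis Testing with Many Samples: A Sharp Tail Threshold for Least Favorable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax testing between two Kullback–Leibler balls is studied for $n$ independent samples and possibly unbounded nominal likelihood ratios. Gül and Zoubir obtained an exact saddle point for $n=1$. It is shown that its existence for large $n$ is decided by comparing the tail exponents of the nominal log-likelihood ratio with two explicit critical values. Above both values, and under a mild smoothness condition, there is a unique least favorable pair, which depends on $n$, and its likelihood ratio test is exactly minimax. Below either value there is no saddle point, and the likelihood ratio test of the hardest pair is exponentially worse than the minimax test. If both tail exponents exceed one and the balls are small, the saddle point exists for every $n\ge1$. For Gaussian densities with shifted means and equal radii, it exists for all large $n$ whenever the balls are disjoint. For Gaussian densities with unequal variances, it fails for all large $n$, however small the balls are.

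## I. Introduction

A detector is designed from a model of the data, and the model is seldom exact. In minimax robust testing each nominal distribution is therefore surrounded by an uncertainty class, and the largest error probability over the classes is minimized. The problem has a particularly simple solution when least favorable distributions (LFDs) exist, because the minimax rule is then an ordinary likelihood ratio test between them.

Two kinds of classes have received the most attention. The first describes outliers. For contamination and total variation classes [2], and more generally for 2-alternating capacities [3], one pair is least favorable for all thresholds and all sample sizes. The second kind describes modeling errors by Kullback–Leibler (KL) balls, for which such a universal pair is not available [1], [6].

For KL balls, exact solutions have been published for a single sample. Levy [4] treated symmetric nominal densities with a monotone likelihood ratio. Gül and Zoubir [1, Theorem II.1] removed both restrictions, and pointed out that the product of their robust likelihood ratios need not be minimax for $n>1$. Arbitrary priors and other divergences were added later, again for one sample [5], [6].

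A separate line of work, begun by Dabak and Johnson [7], considers $n\to\infty$. The test with the best Bayesian error exponent for KL balls was derived by Gül [8], and related near-optimal tests for convex classes are given in [9]. The asymptotic design is known to solve the finite-sample problem when a universal pair exists [10], which leaves KL balls open.

In this paper the theorem of [1] is extended to $n$ samples and arbitrary priors, and the limit of this extension is located. The LFDs are allowed to depend on $n$. Whether they exist depends on the price, in KL divergence, of observations whose nominal log-likelihood ratio is exponentially large in $n$. This price is measured by a tail exponent, for which a sharp threshold is found. The two Gaussian examples of [1] lie on opposite sides of the threshold.

The paper is arranged as follows. Section II states the main theorem. Section III derives the equations of the hardest pair, and Section IV analyzes this pair for large $n$. Section V proves the theorem, Section VI treats the examples, and Section VII concludes.

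## II. Robust Detection for Modeling Errors with $n$ Samples

Let $F_0\ne F_1$ be mutually absolutely continuous probability measures on $(\Omega,\mathscr A)$. Lower-case letters denote densities with respect to $\mu=F_0+F_1$. Put $L=\ln(f_1/f_0)$. The function $L$ is called *nonsingular* if its law under $F_0$ has a nonzero absolutely continuous part with respect to Lebesgue measure.

The uncertainty classes are

$$\mathcal G_j=\{G: D(G,F_j)\le\varepsilon_j\},\qquad D(G,F)=\int g\ln(g/f)\,d\mu,\qquad j\in\{0,1\}. \tag{1}$$

They are assumed to be disjoint, with $\varepsilon_j>0$. The priors $\pi_0,\pi_1>0$ are fixed, and $t=\ln(\pi_0/\pi_1)$.

For a rule $\delta:\Omega^n\to[0,1]$ and independent samples with laws $R_1,\dots,R_n$, the error probabilities are

$$P_E^0(\delta,R_1,\dots,R_n)=\int\delta\prod_i dR_i,\qquad P_E^1(\delta,R_1,\dots,R_n)=\int(1-\delta)\prod_i dR_i. \tag{2}$$

For identically distributed samples, write

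$$P_E(\delta,G_0,G_1)=\sum_j\pi_jP_E^j(\delta,G_j,\dots,G_j),\qquad B_n(G_0,G_1)=\min_\delta P_E(\delta,G_0,G_1).$$

A maximizer of $B_n$ on $\mathcal G_0\times\mathcal G_1$ is called a *hardest pair*, and the maximum is denoted by $B_n^*$. The saddle value condition is

$$P_E(\delta,\hat G_0,\hat G_1)\ge P_E(\hat\delta,\hat G_0,\hat G_1)\ge P_E(\hat\delta,G_0,G_1)\qquad\text{for all }\delta\text{ and }G_j\in\mathcal G_j. \tag{3}$$

Any solution of (3) with $\hat G_j\in\mathcal G_j$ consists of a hardest pair and one of its Bayes rules. For $n>1$ the error probability is not concave in $G_j$, so a solution cannot be inferred from a minimax theorem.

*Remark II.1.* If $B_n(F_0,F_1)=\min(\pi_0,\pi_1)$, a constant rule and the nominal pair solve (3). This does not occur for equal priors or for large $n$. Such trivial sample sizes are disregarded below.

The critical values are defined through the asymptotic design of [8]. Let $H_v(G_0,G_1)=\int g_0^{1-v}g_1^v\,d\mu$. There is a unique triple $(u,G_0^*,G_1^*)$ in $(0,1)\times\mathcal G_0\times\mathcal G_1$ such that

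$$H_u(G_0,G_1)\le H:=H_u(G_0^*,G_1^*)\le H_v(G_0^*,G_1^*)\qquad\text{for all }G_j\in\mathcal G_j,\ v\in(0,1), \tag{4}$$

and its densities are positive (Lemmas IV.1 and IV.2). With $\psi^*=\ln(g_1^*/g_0^*)$, define

$$\Lambda(v)=\ln\int e^{v\psi^*}dG_0^*,\qquad \bar\Lambda(v)=\sup_{G\in\mathcal G_0}\ln\int e^{v\psi^*}dG, \tag{5}$$

$$J(z)=\min_{0\le v\le u}\{vz+\Lambda(v)\}-\ln H,\qquad \bar J(z)=\min_{0\le v\le u}\{vz+\bar\Lambda(v)\}-\ln H,\qquad \gamma_0=\sup_{z>0}\frac{\bar J(z)}{J(z)}. \tag{6}$$

The tail exponents are

$$\underline\beta_0=\liminf_{x\to\infty}\frac{\ln(-\ln F_0[L>x])}{\ln x},\qquad \overline\beta_0=\limsup_{x\to\infty}\frac{\ln(-\ln F_0[L>x])}{\ln x}, \tag{7}$$

with $-\ln0=\infty$. Exchanging the hypotheses defines $\gamma_1$, $\underline\beta_1$ and $\overline\beta_1$. All these numbers are at least one, since $\bar\Lambda\ge\Lambda$ and $F_0[L>x]\le e^{-x}$. Proposition VI.1 shows that $1<\gamma_j<\infty$ whenever $L$ is unbounded.

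**Theorem II.1.**

**(a)** *Let $L$ be nonsingular and $\underline\beta_0,\underline\beta_1>1$. There is $\bar\varepsilon>0$ such that (3) has a solution for all $\varepsilon_0,\varepsilon_1\in(0,\bar\varepsilon]$ and every $n\ge1$.*

**(b)** *Let the radii be fixed, let $L$ be nonsingular, and let $\underline\beta_j>\gamma_j$ for both $j$. Then (3) has a solution for all sufficiently large $n$.*

**(c)** *Let the radii be fixed, and let $\overline\beta_j<\gamma_j$ for some $j$. Then (3) has no solution for any sufficiently large $n$. Moreover, for some $c>0$ and all large $n$, every Bayes rule of every hardest pair has a worst-case error probability of at least $e^{cn}H^n$, whereas the minimax error probability is at most $H^n$.*

*In cases (a) and (b) the LFDs are unique. For some $\lambda_0,\lambda_1>0$ they satisfy*

$$\hat g_j=\frac{f_je^{\varphi_j/\lambda_j}}{\int e^{\varphi_j/\lambda_j}dF_j},\qquad D(\hat G_j,F_j)=\varepsilon_j. \tag{8}$$

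*Here $\hat\delta$ is a permutation invariant minimax rule with*

$$\hat\delta=\begin{cases}0,&S<t,\\ 1,&S>t,\end{cases}\qquad S=\sum_{i=1}^n\psi(y_i),\qquad\psi=\ln\frac{\hat g_1}{\hat g_0}, \tag{9}$$

*possibly randomized on $\{S=t\}$, and*

$$\varphi_0(y)=\int\hat\delta(y,\cdot)\,d\hat G_0^{\,n-1},\qquad\varphi_1(y)=\int(1-\hat\delta(y,\cdot))\,d\hat G_1^{\,n-1}. \tag{10}$$

*The pair remains least favorable for samples that are not identically distributed. With $\hat P_j=P_E^j(\hat\delta,\hat G_j,\dots,\hat G_j)$ and some $c>0$ independent of $n$,*

$$P_E^j(\hat\delta,R_1,\dots,R_n)\le\hat P_j\exp\Big(-c\sum_{i=1}^nD(R_i,\hat G_j)\Big)\qquad\text{for all }R_1,\dots,R_n\in\mathcal G_j. \tag{11}$$

*Remark II.2.* For $n=1$ one has $\varphi_0=\hat\delta$ and $\varphi_1=1-\hat\delta$, so that $\psi=L-(\lambda_0^{-1}+\lambda_1^{-1})\hat\delta+\text{const}$. Hence $\hat\delta$ is affine in $L$ on $\{\psi=t\}$. For $t=0$, equations (8) and (9) become the solution of [1, Theorem II.1].

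Besides the Berry–Esseen theorem, the proof uses the following standard results.

- *Minimax theorem* [11]. If $X$ is compact and convex, $Y$ is convex, and a real function is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y=\sup_y\min_x$.
- *Chernoff's theorem* [12]. For a fixed equivalent pair, $B_n^{1/n}\to\inf_{0<v<1}H_v$.
- *Kolmogorov–Rogozin inequality* [13]. Suppose that $k$ of the terms of an independent sum give mass at most $1-c$ to every interval of length $h$. Then the sum gives mass at most $C/\sqrt{ck}$ to every such interval. A lower bound on the variance and an upper bound on the third absolute moment of a term provide such $c$ and $h$.
- *Divergence inequalities* [14]. One has $\|g-f\|_1^2\le2D(G,F)$ (Pinsker), $\int(\sqrt g-\sqrt f)^2d\mu\le D(G,F)$, and $\int\min(g,f)\,d\mu\ge\frac12e^{-D(G,F)}$.

## III. Equations of the Hardest Pair

**Lemma III.1.** *A hardest pair exists for every $n$. Each hardest pair $(\hat G_0,\hat G_1)$ has a permutation invariant Bayes rule $\hat\delta$ and numbers $\lambda_j\ge0$ such that the functions (10) satisfy*

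$$\int\varphi_j\,d(G-\hat G_j)\le\lambda_j\big(D(G,F_j)-\varepsilon_j\big)\qquad\text{whenever }D(G,F_j)<\infty. \tag{12}$$

*If $\lambda_j>0$, then (8) holds and*

$$\int\varphi_j\,d(G-\hat G_j)\le-\lambda_jD(G,\hat G_j)\qquad\text{for all }G\in\mathcal G_j. \tag{13}$$

*Proof.* The argument has three stages.

### A. Maximization stage

A KL ball is convex, closed and uniformly integrable, and hence weakly compact in $L^1(\mu)$. If a sequence in the ball converges weakly, its $n$-fold products converge on rectangles. They are uniformly integrable, because their divergence from $F_j^n$ is at most $n\varepsilon_j$, so they also converge weakly. Thus $B_n$ is an infimum of weakly sequentially continuous functions, and it attains its maximum.

### B. Minimization stage

Let $\Delta^*$ be the set of rules that equal $1$ where $\pi_1\prod\hat g_1>\pi_0\prod\hat g_0$, and $0$ where the reverse strict inequality holds. This set is convex and weak* compact.

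For $G_j\in\mathcal G_j$, let $\dot g_j$ be the derivative at $s=0$ of the $n$-fold product of $(1-s)\hat g_j+sg_j$. Since $B_n=\int\min(\pi_0\prod g_0,\pi_1\prod g_1)\,d\mu^n$, dominated convergence shows that its right derivative along this path is

$$\min_{\delta\in\Delta^*}\int\big(\pi_0\delta\dot g_0+\pi_1(1-\delta)\dot g_1\big)\,d\mu^n.$$

This derivative is nonpositive. The integral is affine in $\delta$ and in $(G_0,G_1)$. By the minimax theorem, one rule $\hat\delta\in\Delta^*$ makes it nonpositive for all pairs. Averaging $\hat\delta$ over permutations preserves this property. Varying one distribution at a time shows that $\hat G_j$ maximizes $\int\varphi_j\,dG$ on $\mathcal G_j$.

### C. Optimization stage

The function $\varepsilon\mapsto\sup\{\int\varphi_j\,dG:D(G,F_j)\le\varepsilon\}$ is concave and nondecreasing. A supergradient $\lambda_j$ at $\varepsilon_j>0$ gives (12).

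Let $\lambda_j>0$. The choice $G=\hat G_j$ gives $D(\hat G_j,F_j)=\varepsilon_j$. If $\tilde G$ has the density on the right of the first equation in (8), then

$$\int\varphi_j\,dG-\lambda_jD(G,F_j)=\text{const}-\lambda_jD(G,\tilde G).$$

By (12) the left side is maximal at $\hat G_j$. Hence $\hat G_j=\tilde G$, and (13) follows. ∎

## IV. Asymptotic Analysis of the Hardest Pair

In this section $n\to\infty$ along a sequence, and the radii $\varepsilon_j>0$ may vary with $n$. They converge to limits $\varepsilon_j^*\ge0$ whose balls are disjoint, and (4) refers to these limits. For each $n$, a pair and a rule are taken from Lemma III.1. Statements hold for large $n$, and $c,C>0$ are constants independent of $n$.

### A. Limiting distributions

The saddle point (4) and its form (16) below are due to [8]. A proof is included because stability is also needed.

**Lemma IV.1.** *The triple in (4) exists and is unique. Moreover, $H<1$, and $G_0^*$ and $G_1^*$ are equivalent. If pairs from the balls of radii $\varepsilon_j\to\varepsilon_j^*$ satisfy $\liminf H_u\ge H$, then they converge to $(G_0^*,G_1^*)$ in $L^1$.*

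*Proof.* The function $H_v$ is convex in $v$. In the pair it is concave and $L^1$-continuous, and hence weakly upper semicontinuous. Its maximum over the limiting balls tends to $1$ as $v\to0$ or $v\to1$, because $H_v(F_0,F_1)$ does. At $v=1/2$ this maximum is below $1$, by disjointness. It therefore has an interior minimizer $u$, and the minimax theorem gives (4).

Suppose that $G_1^*[g_0^*=0]>0$. Replacing $G_0^*$ by $(1-s)G_0^*+sF_0$ gives $H_u\ge(1-s)H+cs^{1-u}$, which exceeds $H$ for small $s$. This and the symmetric argument prove equivalence.

Every maximizer $(G_0,G_1)$ of $H_u$ satisfies $D(G_j,F_j)=\varepsilon_j^*$. Indeed, if the first constraint were slack, concavity would give $H_u(G,G_1)\le H<1$ for all $G$ with $D(G,F_0)<\infty$. This is impossible, since such $G$ approximate $G_1$ in $L^1$.

Now take pairs $(G_0,G_1)$ as in the last assertion. Their midpoints with $(G_0^*,G_1^*)$ have $H_u\ge H-o(1)$. By Pinsker's inequality, the divergences of the midpoints from $F_j$ are at most

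$$\varepsilon_j^*+o(1)-\tfrac18\|g_j-g_j^*\|_1^2.$$

Every weak limit point of the midpoints is a maximizer of $H_u$, so $\|g_j-g_j^*\|_1\to0$. This also proves that the pair is unique. Finally, $\psi^*$ is not constant, so $H_v(G_0^*,G_1^*)$ is strictly convex in $v$ and $u$ is unique. ∎

**Lemma IV.2.** *The densities $\hat g_j$ converge to $g_j^*$ in $L^1$. The minimizer $u_n$ and the minimum $H_{(n)}$ of $v\mapsto H_v(\hat G_0,\hat G_1)$ converge to $u$ and $H$, and*

$$cH_{(n)}^n/\sqrt n\le\hat P_j\le CH_{(n)}^n/\sqrt n. \tag{14}$$

*Furthermore $\lambda_j>0$, and with $a_j=\hat P_j/\lambda_j$ and $m_j=\varphi_j/\hat P_j$,*

$$\hat g_j=f_j\exp\big(\varepsilon_j+a_j(m_j-1)\big),\qquad\varepsilon_j\le a_j\le C. \tag{15}$$

*The numbers $a_j$ have limits $a_j^*$, with $a_j^*=0$ exactly when $\varepsilon_j^*=0$, and*

$$g_j^*=f_j\exp\big(\varepsilon_j^*+a_j^*(e^{(u-j)\psi^*}/H-1)\big). \tag{16}$$

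*Finally, $\psi=\Psi_n(L)$ for a nondecreasing 1-Lipschitz function $\Psi_n$, and almost everywhere*

$$L\le\psi+a_0m_0+C,\qquad \psi+a_0m_0\le L+C\ \text{ on }\{\psi\ge0\},\qquad|\psi|\le|L|+C,\qquad\hat g_j\le C. \tag{17}$$

*Proof.* Fix $s\in(0,1)$. The distributions $(1-s)G_j^*+sF_j$ are eventually feasible, and they have $\inf_vH_v\ge(1-s)H$. Chernoff's theorem and the bound $B_n^*\le H_u(\hat G_0,\hat G_1)^n$ therefore give $\liminf H_u(\hat G_0,\hat G_1)\ge H$. Lemma IV.1 yields the $L^1$ convergence. Strict convexity of the limit then gives $u_n\to u$ and $H_{(n)}\to H$.

Let $Q$ have the density $\hat g_0^{1-u_n}\hat g_1^{u_n}/H_{(n)}$. It converges in $L^1$ to $Q^*=e^{u\psi^*}G_0^*/H$. Under $Q$, the moment generating function of $\psi$ is $s\mapsto H_{u_n+s}(\hat G_0,\hat G_1)/H_{(n)}$. Thus $\psi$ has mean zero, variance $\sigma^2\ge c$, and bounded moments. Moreover,

$$\hat P_0=H_{(n)}^n\int\hat\delta e^{-u_nS}dQ^n,\qquad \hat P_1=H_{(n)}^n\int(1-\hat\delta)e^{(1-u_n)S}dQ^n.$$

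By the Berry–Esseen theorem, $S$ falls in any unit interval with probability at most $C/\sqrt n$. It falls in a sufficiently long fixed interval on either side of $t$ with probability at least $c/\sqrt n$. This proves (14), in the manner of Bahadur and Rao [15].

The next step uses an entropy argument of Csiszár [16]. The law $\hat\delta\hat G_0^n/\hat P_0$ has density at most $C\sqrt n$ with respect to $Q^n$, and each of its marginals is $M_0=m_0\hat G_0$. Superadditivity of the divergence gives $nD(M_0,Q)\le\ln(C\sqrt n)$. Hence $M_0\to Q^*$ in $L^1$.

Since $Q^*\ne G_0^*$, some event $E$ satisfies $M_0[E]-\hat G_0[E]\ge c$. The density $g=\hat g_0(1+\mathbf 1_E)/(1+\hat G_0[E])$ is at most $2\hat g_0$, so $D(G,F_0)\le2\varepsilon_0+2$. Inserting it into (12) gives

$$c\hat P_0/2\le\lambda_0(\varepsilon_0+2).$$

Thus $\lambda_0>0$ and $a_0\le C$. The normalizing constant $Z\ge1$ in (8) satisfies $\varepsilon_0=a_0-\ln Z$, which proves (15). The case $j=1$ is symmetric.

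By (15), $\hat g_j\ge cf_j$, so $g_j^*>0$. Consequently $\psi\to\psi^*$ and $m_j\to e^{(u-j)\psi^*}/H$ in measure. The latter limit is not constant. Passing to the limit in (15) therefore proves the convergence of $a_j$ and (16). If $\varepsilon_j^*=0$, then $g_j^*=f_j$ and $a_j^*=0$. Otherwise $a_j^*\ge\varepsilon_j^*>0$.

Equation (15) also gives

$$L=\psi+a_0(m_0-1)-a_1(m_1-1)+\varepsilon_0-\varepsilon_1.$$

If $\psi(y)<\psi(y')$, then $m_0(y)\le m_0(y')$ and $m_1(y)\ge m_1(y')$, however ties are randomized. Hence $L(y')-L(y)\ge\psi(y')-\psi(y)$, which gives $\Psi_n$.

On $\{\psi\ge0\}$ the same monotonicity gives $m_1\le1/\hat G_1[\psi<0]\le C$, and so $\hat g_0\le\hat g_1\le C$. These bounds and their counterparts on $\{\psi\le0\}$ prove (17). ∎

Differentiating $H_u$ at $G_0^*$ in the direction of another member of the limiting ball gives, by monotone convergence,

$$\int e^{u\psi^*}dG\le H\qquad\text{whenever }D(G,F_0)\le\varepsilon_0^*. \tag{18}$$

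Hence $\bar\Lambda(u)=\Lambda(u)=\ln H$. On $[0,u]$ the function $\bar\Lambda$ is finite, convex and lower semicontinuous, and therefore continuous. For fixed radii, Markov's inequality applied to (18) and to its counterpart for $j=1$ shows that the rule $\mathbf 1\{\sum_i\psi^*(y_i)>0\}$ has worst-case error at most $H^n$.

### B. Distribution of the robust log-likelihood ratio

Call a probability measure *smooth* if the law of $\psi$ under it dominates $\alpha p(x)\,dx$ for some probability density $p\le K$ supported in $[-K,K]$. Here $\alpha,K>0$ do not depend on $n$.

**Lemma IV.3.** *If $L$ is nonsingular, then $\alpha$ and $K$ can be chosen so that every probability measure within a fixed positive $L^1$ distance of $Q$ is smooth.*

*Proof.* Choose a compact set $E\subset\mathbb R$ of positive Lebesgue measure on which the law of $L$ under $F_0$ dominates $c\,dx$. By (15) the same holds under $Q$, with another constant.

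By (16), $\psi^*=\Psi^*(L)$ for a smooth function $\Psi^*$ with positive derivative. The functions $\Psi_n$ are 1-Lipschitz and converge to $\Psi^*$ in measure on $E$. Every subsequence thus has a further subsequence that converges locally uniformly, with weak* convergent derivatives. Its limit agrees with $\Psi^*$ almost everywhere on $E$, and so do the two derivatives. Hence

$$|\Psi_n(E)|=\int_E\Psi_n'\,dx\longrightarrow\int_E(\Psi^*)'\,dx>0.$$

A 1-Lipschitz map does not increase Lebesgue measure. The law of $\psi$ under $Q$ therefore dominates $c\,dx$ on the uniformly bounded sets $\Psi_n(E)$. A sufficiently small $L^1$ perturbation removes at most half of this mass. ∎

### C. A one-sided second-order bound

Put $w=\hat\delta e^{-u_nS}$ and $W(\nu_1,\dots,\nu_n)=\int w\prod d\nu_i$. By (14), $W_0=W(Q,\dots,Q)$ is of exact order $n^{-1/2}$.

**Lemma IV.4.** *Let $L$ be nonsingular. For probability measures $Q_i=Q+\Delta_i$ that are absolutely continuous with respect to $\mu$, let*

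$$s_i=\int(1+\psi^2)\,d|\Delta_i|<\infty,\qquad V=\sum_is_i^2,\qquad\ell_i=W(\Delta_i,Q,\dots,Q)/W_0.$$

*For every $\eta>0$ and all large $n$, uniformly in the $Q_i$,*

$$|\ell_i|\le Cs_i/n,\qquad W(Q_1,\dots,Q_n)\le W_0\exp\Big(\sum_i\ell_i+\eta V\Big). \tag{19}$$

*Proof.* Off $\{S=t\}$ one has $w=k(S)$, where $k(x)=e^{-u_nx}\mathbf 1\{x>t\}$. The Fourier transform of $k$ is

$$\tilde k(\xi)=\frac{e^{-(u_n+\mathrm i\xi)t}}{2\pi(u_n+\mathrm i\xi)}.$$

Let $\chi$ be the characteristic function of $\psi$ under $Q$. For a small fixed $\xi_0$ and $|\xi|\le\xi_0$, Taylor expansion gives $|\chi|\ge1/2$ and

$$|\chi|^n\le e^{-cn\xi^2},\qquad\big|\tilde k\chi^n-\tilde k(0)e^{-n\sigma^2\xi^2/2}\big|\le C(|\xi|+n|\xi|^3)e^{-cn\xi^2}. \tag{20}$$

*High frequencies.* Let $k_0(x)=\int_{-\xi_0}^{\xi_0}\tilde k(\xi)e^{\mathrm i\xi x}d\xi$. If at least $n/3$ of the signed measures $\nu_i$ are smooth probability measures, then

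$$\Big|\int(w-k_0(S))\prod d\nu_i\Big|\le Ce^{-cn}\prod|\nu_i|(\Omega). \tag{21}$$

To see this, note that the characteristic function $\tilde p$ of a density $p$ as in Section IV-B satisfies $\int|\tilde p|^2\le C$, and $|\tilde p|\le1-c$ for $|\xi|\ge\xi_0$. The value of $\psi$ in each smooth coordinate can be drawn from such a density with probability $\alpha$. Outside an event of probability $Ce^{-cn}$, at least $\alpha n/6$ values are drawn in this way.

Conditionally on such a selection, $S$ has a density, and the absolute value of its characteristic function has integral at most $Ce^{-cn}$ over $|\xi|>\xi_0$. Ties then have probability zero, and Fourier inversion bounds the mean of $(k-k_0)(S)$ by $Ce^{-cn}$. This is uniform in the remaining coordinates. Since $w$, $k$ and $k_0$ are bounded, (21) follows.

*The linear term.* Let $h_i=\int\psi\,d\Delta_i$ and $z_i(\xi)=\chi(\xi)^{-1}\int e^{\mathrm i\xi\psi}d\Delta_i$. Since $\Delta_i$ has total mass zero,

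$$|z_i|\le2|\xi|s_i,\qquad|z_i-\mathrm i\xi h_i|\le C\xi^2s_i.$$

By (21), $W_0\ell_i=\int_{-\xi_0}^{\xi_0}\tilde k\chi^nz_i\,d\xi+O(e^{-cn}s_i)$. The leading part $\tilde k(0)e^{-n\sigma^2\xi^2/2}\mathrm i\xi h_i$ of the integrand is odd. By (20) the rest contributes $O(n^{-3/2}s_i)$. This proves the first assertion, and hence $|\sum\ell_i|\le C\sqrt V$.

*Large $V$.* If $V\le\sqrt n$, all but $C\sqrt n$ of the $Q_i$ are smooth, and the Kolmogorov–Rogozin inequality gives $W(Q_1,\dots,Q_n)\le CW_0$. If $V>\sqrt n$, boundedness of $w$ gives $W(Q_1,\dots,Q_n)\le CVW_0$. In both cases the ratio to $W_0$ is at most $C(1+V)$. Hence (19) holds whenever $V$ exceeds a constant $V_\eta$.

*Bounded $V$.* Let $V\le V_\eta$. Apply (21) to each term of the second derivative in $\tau$ of $\int(w-k_0(S))\prod d(Q+\tau\Delta_i)$. Taylor's formula and $(\sum s_i)^2\le nV$ give

$$W(Q_1,\dots,Q_n)-W_0\Big(1+\sum\ell_i\Big)=\int_{-\xi_0}^{\xi_0}\tilde k\chi^n\Big[\prod(1+z_i)-1-\sum z_i\Big]d\xi+O(ne^{-cn}V).$$

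Put $h=\sum h_i$. One has $|\prod(1+z_i)-e^{\sum z_i}|\le e^{\sum|z_i|}\sum|z_i|^2$. The bracket therefore differs from $e^{\mathrm i\xi h}-1-\mathrm i\xi h$ by at most

$$CV(\xi^2+n|\xi|^3)\,e^{2|\xi|\sqrt{nV_\eta}}.$$

Also $|e^{\mathrm i\xi h}-1-\mathrm i\xi h|\le n\xi^2V$. By (20) the integral equals

$$\tilde k(0)\int_{-\xi_0}^{\xi_0}e^{-n\sigma^2\xi^2/2}(\cos\xi h-1)\,d\xi+O_\eta(V/n).$$

The first term is nonpositive. Hence $W(Q_1,\dots,Q_n)/W_0\le1+\sum\ell_i+C_\eta V/\sqrt n$, which implies (19). ∎

## V. Fixed Sample Size Tests

Theorem II.1 is now proved. For (a) and (b) it suffices to establish $\lambda_j>0$ and (11). Indeed, (11) implies (3). It also shows that every other pair satisfies $B_n(G_0,G_1)\le P_E(\hat\delta,G_0,G_1)<B_n^*$, which gives uniqueness. By symmetry, only $j=0$ is treated.

### A. Large sample sizes

Let $L$ be nonsingular, and consider a sequence as in Section IV of one of two types.

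- *Case 1:* both radii tend to zero, and $\underline\beta_0,\underline\beta_1>1$. Fix $\beta\in(1,\underline\beta_0)$.
- *Case 2:* the radii are fixed, and $\underline\beta_j>\gamma_j$ for both $j$. Fix $\beta\in(\gamma_0,\underline\beta_0)$.

It will be shown that (11) holds for large $n$. Case 2 is part (b) of the theorem.

Write $a=a_0$, $m=m_0$ and $\hat G=\hat G_0$. For $R_i\in\mathcal G_0$, put $D_i=D(R_i,\hat G)$ and $U=\sum D_i/a$. By (13),

$$0\le\int m\,dR_i\le1-D_i/a, \tag{22}$$

so that $D_i\le a$ and $U\le n$.

Both tail exponents exceed one, so $\int e^{C|L|}d\mu<\infty$ for every $C$. By (17) and dominated convergence, $\Lambda_n(v)=\ln\int e^{v\psi}d\hat G$ converges to $\Lambda$ uniformly on $[0,1]$. Under the tilted laws $e^{v\psi-\Lambda_n(v)}\hat G$, the variance of $\psi$ is at least $c$ and its third absolute moment is at most $C$, uniformly in $v\in[0,1]$.

**Step 1: the influence of one large observation.** For $x\ge0$ define

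$$\Theta(v)=n\Lambda_n(v)-\ln(1+v\sqrt n),\qquad J_n(x)=\min_{0\le v\le u_n}\{vx+\Theta(v)-\Theta(u_n)\}.$$

By (14), $\hat P_0$ is of exact order $e^{\Theta(u_n)}$. Moreover,

$$\Theta(v)-\Theta(u_n)\ge cn(u_n-v)^2\qquad(0\le v\le u_n). \tag{23}$$

The function $J_n$ is concave and $J_n(0)=0$, so it is subadditive. Also $J_n(nz)/n\to J(z)$ uniformly in $z\ge0$. To see this, drop the logarithmic terms, which are $o(n)$, and note that both minima may then be taken over $[0,1]$.

It is claimed that $m\ge ce^{J_n(\psi)}$ on $\{\psi\ge0\}$. Let $x=\psi(y)\ge0$, and let $S'$ be the sum of $\psi$ over the other $n-1$ samples. Then $\varphi_0(y)\ge\hat G^{n-1}[S'+x>t]$.

Suppose first that $(n-1)\Lambda_n'(v)=-x$ for some $v\in[0,u_n]$. Under the corresponding tilted law, $S'+x$ is centered. Put $h=\min(\sqrt n,C_1/v)$, where $C_1$ is a large constant. By the Berry–Esseen theorem, $S'+x$ lies in $(t,t+h]$ with tilted probability at least $ch/\sqrt n$. Undoing the tilt gives $\varphi_0(y)\ge ce^{vx+\Theta(v)}$.

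If there is no such $v$, then $S'+x$ has positive mean under $\hat G^{n-1}$, and the same bound holds with $v=0$. This proves the claim. Together with (17) it gives

$$a\,e^{J_n(\psi^+)}\le C(1+L^+). \tag{24}$$

**Step 2: splitting the distributions.** For a constant $\Gamma\ge1$ to be chosen at the end, put

$$N=\exp\big(1+\Gamma(1+L^+)^\beta\big),\qquad r_i'=\min(r_i,N\hat g),\qquad r_i''=r_i-r_i'.$$

The constants $c,C$ will not depend on $\Gamma$. The constants $C_\Gamma$ and the required size of $n$ may depend on $\Gamma$. None of them depends on the $R_i$.

The function $x\ln x-x+1$ is nonnegative, and it is at least $x(\ln N-1)$ for $x>N$. Hence

$$\int(1+L^+)^\beta\,dR_i''\le D_i/\Gamma. \tag{25}$$

Next, $|r_i'-\hat g|\le2\sqrt{N\hat g}\,|\sqrt{r_i}-\sqrt{\hat g}|$. Since $\beta<\underline\beta_0$ and $\underline\beta_1>1$, one has $\int Ne^{C|L|}d\mu<\infty$ for every $C$. The Cauchy–Schwarz inequality and (17) therefore give

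$$d_i:=\int(1+\psi^2)(1+e^\psi)\,|r_i'-\hat g|\,d\mu\le C_\Gamma\sqrt{D_i}. \tag{26}$$

**Step 3: the truncated parts.** Let $\rho_i(v)=\int e^{v\psi-\Lambda_n(v)}dR_i'$ and $\rho_i=\rho_i(u_n)$. One has $\int\min(r_i,\hat g)\,d\mu\ge\frac12e^{-a}\ge c$, and the laws of $\psi$ under $\hat G$ are tight. Hence $\rho_i\ge c$.

Apply Lemma IV.4 to $Q_i=e^{u_n\psi-\Lambda_n(u_n)}R_i'/\rho_i$. Here $s_i\le Cd_i$, so $V\le C_\Gamma U$ and $|\ell_i|\le C_\Gamma\sqrt{D_i}/n$. By the definition of $W$ and by (22),

$$\rho_i(1+\ell_i)=\int m\,dR_i'\le1-D_i/a. \tag{27}$$

Use $e^{\ell}\le(1+\ell)e^{\ell^2}$ for $|\ell|\le1/2$, and take $\eta$ small in terms of $\Gamma$. For large $n$,

$$\int\hat\delta\prod dR_i'=\hat P_0\,\frac{W(Q_1,\dots,Q_n)}{W_0}\prod_i\rho_i\le\hat P_0e^{-U+2\eta V}\le\hat P_0e^{-U/2}. \tag{28}$$

**Step 4: the remaining parts.** Let $I\subset\{1,\dots,n\}$ be nonempty. For numbers $x_i\ge0$, $i\in I$, put $X=\sum_{i\in I}x_i$ and

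$$T_I(X)=\int\mathbf 1\Big\{\sum_{i\notin I}\psi(y_i)\ge t-X\Big\}\prod_{i\notin I}dR_i'.$$

The aim is to prove

$$T_I(X)\le C^{|I|}\hat P_0\,e^{-\theta U}\prod_{i\in I}e^{bJ_n(x_i)}, \tag{29}$$

where $\theta\in(0,1/4]$ is independent of $n$ and $\Gamma$, and $b\in[1,\beta]$ satisfies $a^{1-b}\le C$.

Differentiating $\rho_i(v)-1=\int e^{v\psi-\Lambda_n(v)}(r_i'-\hat g)\,d\mu$ in $v$ gives $|\rho_i(v)-\rho_i|\le C(u_n-v)d_i$ for $v\in[0,u_n]$. By (26) and (27),

$$\rho_i(v)\le1-\frac{D_i}a+C_\Gamma\Big(u_n-v+\frac1n\Big)\sqrt{D_i}\le\exp\Big(-\frac{D_i}{2a}+C_\Gamma a\big((u_n-v)^2+n^{-2}\big)\Big).$$

Tilt each $R_i'$, $i\notin I$, by $e^{v\psi}$ and normalize. Let $\mathrm E$ denote expectation under the resulting product law, and put $Z=\sum_{i\notin I}\psi(y_i)+X-t$. Then

$$T_I(X)=e^{v(X-t)}\,\mathrm E\big[e^{-vZ};Z\ge0\big]\prod_{i\notin I}e^{\Lambda_n(v)}\rho_i(v).$$

Suppose that $U\le\sqrt n$ and $|I|\le n/2$. By (26), all but $C_\Gamma\sqrt n$ of the tilted laws are within a fixed small $L^1$ distance of the tilted law of $\hat G$. The Kolmogorov–Rogozin inequality then bounds the expectation by $C/(1+v\sqrt n)$. In all other cases the expectation is at most one, and $1+v\sqrt n\le C2^{|I|}e^{U/4}$.

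Since $\sum_{i\notin I}D_i/a\ge U-|I|$, it follows that for every $v\in[0,u_n]$,

$$T_I(X)\le C^{|I|}\hat P_0e^{-U/4}\exp\big(vX+\Theta(v)-\Theta(u_n)+C_\Gamma an(u_n-v)^2\big). \tag{30}$$

*Case 1.* Choose $v$ as the minimizer in $J_n(X)$. By (23), $n(u_n-v)^2\le CJ_n(X)$. Subadditivity gives (29) with $\theta=1/4$ and $b=1+C_\Gamma a$. By Lemma IV.2, $a\to0$. Hence $b\to1$ and $a^{1-b}\to1$, as required.

*Case 2.* Take $b=\beta$, which is allowed because $a\ge\varepsilon_0$. By (23), $J_n(x)\ge u_nx-Cx^2/n$. There is thus a constant $\kappa>0$, independent of $\Gamma$, such that $u_nx\le\beta J_n(x)$ for $0\le x\le\kappa n$. If $X\le\kappa n$, then (30) with $v=u_n$ gives (29).

Let $X=nz$ with $z>\kappa$. For each fixed $v\in[0,u)$,

$$\int e^{v\psi}dR_i'\le e^{\bar\Lambda(v)}+o(1)$$

uniformly in $R_i$. Indeed, $\rho_i\le2$ by (27), so the set $\{\psi>K\}$ contributes at most $2e^{-(u_n-v)K}$. In the integral of the bounded function $e^{v\min(\psi,K)}$, one may replace $\psi$ by $\psi^*$ with a uniform error $o(1)$. This is because $\psi\to\psi^*$ in measure and $\mathcal G_0$ is uniformly integrable.

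Apply Markov's inequality with $v$ in a fine finite grid of $[0,u)$ that contains zero. By the continuity of $\bar\Lambda$ and by (14), uniformly in $z$,

$$T_I(nz)\le C^{|I|}\hat P_0\,e^{n\bar J(z)+o(n)}.$$

The definition of $\gamma_0$ gives $\bar J(z)\le\beta J(z)-(\beta-\gamma_0)J(\kappa)$. Furthermore, $nJ(z)=J_n(X)+o(n)$ and $U\le n$. By subadditivity, (29) holds with

$$\theta=\min\{1/4,\ (\beta-\gamma_0)J(\kappa)/2\}.$$

**Step 5: summation.** By (24) and (25),

$$\int e^{bJ_n(\psi^+)}dR_i''\le Ca^{-b}D_i/\Gamma\le CD_i/(a\Gamma).$$

Expand $\prod(R_i'+R_i'')$ according to the set $I$ of coordinates that use $R_i''$. Use (28) for $I=\emptyset$, and (29) with $x_i=\psi^+(y_i)$ otherwise. This gives

$$P_E^0(\hat\delta,R_1,\dots,R_n)\le\hat P_0\Big[e^{-U/2}+e^{-\theta U}\big(e^{CU/\Gamma}-1\big)\Big].$$

Choose $\Gamma\ge2C/\theta$. The bracket is then at most $e^{-\theta U/2}$. Since $a\le C$, this proves (11), and with it part (b).

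### B. All sample sizes for small robustness parameters

Suppose that the assertions for case (a) fail. For every $k$ there are then radii at most $1/k$, a nontrivial sample size $n_k$, and a triple from Lemma III.1 for which some $\lambda_j$ vanishes or (11) fails with $c=1/k$. Case 1 above excludes a subsequence with $n_k\to\infty$. It may thus be assumed that $n_k=n$ is constant.

It is claimed that $\lambda_j\to\infty$. Otherwise, say, $\lambda_0$ is bounded along a subsequence. By Pinsker's inequality $\hat G_j\to F_j$ in $L^1$. Along a further subsequence, $\hat\delta$ converges weak* to a permutation invariant Bayes rule $\delta$ for the nominal pair.

Put $\varphi(y)=\int\delta(y,\cdot)\,dF_0^{n-1}$. The limit of (12) gives $\int\varphi\,d(G-F_0)\le CD(G,F_0)$. For $g=(1+\tau(\varphi-\int\varphi\,dF_0))f_0$, the left side is $\tau\operatorname{Var}_{F_0}\varphi$ and the right side is $O(\tau^2)$. Hence $\varphi$ is constant, and $\delta$ is uncorrelated with $S_L=\sum L(y_i)$ under $F_0^n$.

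For independent copies $\mathbf Y$ and $\mathbf Y'$, the product

$$(\delta(\mathbf Y)-\delta(\mathbf Y'))(S_L(\mathbf Y)-S_L(\mathbf Y'))$$

is nonnegative, because $\delta$ is a threshold test. It has mean zero, so it vanishes almost surely. Since $S_L$ is not constant, $\delta$ must be constant. This is the trivial case excluded in Remark II.1, and the claim follows.

Now apply Taylor's formula to $\tau\mapsto\int\hat\delta\prod d(\hat G_0+\tau(R_i-\hat G_0))$. By (13) its first derivative at zero is at most $-\lambda_0\sum D_i$. Its second derivative is at most

$$(n-1)\sum\|r_i-\hat g_0\|_1^2\le2(n-1)\sum D_i.$$

Therefore $P_E^0(\hat\delta,R_1,\dots,R_n)\le\hat P_0-(\lambda_0-n+1)\sum D_i$. Once $\lambda_0,\lambda_1\ge n$, inequality (11) holds with $c=1$. This contradiction proves (a).

### C. Loss of robustness below the critical value

Let the radii be fixed and $\overline\beta_0<\gamma_0$. Take any sequence of hardest pairs. Lemma IV.2 applies, since it requires no assumption on $L$. Choose $z>0$, $\beta>\overline\beta_0$ and $\eta>0$ such that

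$$\beta(J(z)+\eta)+2\eta<\bar J(z). \tag{31}$$

A distribution will be constructed under which one rare sample contributes more than $nz$ to $S$, while the other samples are chosen to suit the lowered threshold.

**The rare sample.** On $\{\psi\le nz\}$, Markov's inequality with the minimizer $v$ in $J(z)$ and (14) give $m_0\le e^{nJ(z)+o(n)}$. Put $x_n=e^{n(J(z)+\eta)}$. By the first inequality in (17), for large $n$ and up to a null set,

$$E_n:=\{L>x_n\}\subset\{\psi>nz\}.$$

By (7), the conditional law $F_0[\,\cdot\mid E_n]$ has divergence $-\ln F_0[E_n]=o(x_n^\beta)$ from $F_0$.

**The other samples.** Let $\mathcal K$ be the convex set of all $G$ with $D(G,F_0)<\varepsilon_0$ under which $\psi^*$ is bounded. Mixing with $F_0$ and then truncating shows that the supremum in (5) may be taken over $\mathcal K$. For $v>u$ one has $\bar\Lambda(v)\ge\Lambda(v)\ge\bar\Lambda(u)$. The minimum defining $\bar J$ may therefore be taken over all $v\ge0$.

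Fix $G^\circ\in\mathcal K$ with $G^\circ[\psi^*>0]>0$, put $s=1-e^{-\eta}$, and consider

$$e^{vz}\int e^{v\psi^*}d\big((1-s)G+sG^\circ\big),\qquad G\in\mathcal K.$$

This function is convex in $v$ and affine in $G$. It equals one at $v=0$ and tends to infinity with $v$, uniformly in $G$, so $v$ may be restricted to a compact interval. The minimax theorem yields a mixture, again denoted by $G\in\mathcal K$, such that $G[\psi^*>0]>0$ and

$$h(v):=vz+\ln\int e^{v\psi^*}dG\ge\ln H+\bar J(z)-\eta\qquad\text{for all }v\ge0.$$

Let $A_n=\{\sum_{i=2}^n\psi(y_i)\ge t-nz\}$. Then

$$G^{n-1}[A_n]\ge H^n e^{n(\bar J(z)-\eta)-o(n)}. \tag{32}$$

To verify (32), let $v_0$ be the largest minimizer of $h$ on $[0,\infty)$. For $v>v_0$, let $G_v$ be the law proportional to $e^{v\psi^*}G$. The mean of $\psi^*$ under $G_v$ exceeds $-z$. Also $D(G_v,G)=vh'(v)-h(v)$ tends to $-h(v_0)$ as $v\downarrow v_0$.

Condition $G_v$ on $\{|\psi-\psi^*|\le\eta_n\}$, where $\eta_n\to0$ so slowly that this event has probability tending to one. The resulting law $\tilde G_n$ satisfies $D(\tilde G_n,G)\to D(G_v,G)$. By Chebyshev's inequality, $\tilde G_n^{n-1}[A_n]\to1$. The data processing inequality gives

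$$\tilde G_n^{n-1}[A_n]\,\ln\frac1{G^{n-1}[A_n]}\le(n-1)D(\tilde G_n,G)+\ln2.$$

Letting $n\to\infty$ and then $v\downarrow v_0$ proves (32).

**The mixture.** Put $p_n=x_n^{-\beta}$ and $R=(1-p_n)G+p_nF_0[\,\cdot\mid E_n]$. By convexity of the divergence, $R\in\mathcal G_0$ for large $n$. Every Bayes rule $\delta$ of the hardest pair equals one almost everywhere on $E_n\times A_n$. By (31) and (32),

$$P_E^0(\delta,R,\dots,R)\ge p_n(1-p_n)^{n-1}G^{n-1}[A_n]\ge H^ne^{\eta n-o(n)}.$$

The minimax error probability is at most $H^n$, as noted after (18). Thus no Bayes rule of a hardest pair is minimax, and (3) has no solution. This proves (c) and completes the proof of Theorem II.1. ∎

## VI. Critical Values and Examples

### A. Range of the critical values

**Proposition VI.1.** *The values $\gamma_j$ are finite. If $L$ is not essentially bounded, then $\gamma_j>1$.*

*Proof.* Finiteness follows from

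$$\bar J(z)\le\min\{uz,-\ln H\},\qquad J(z)\ge\min\{uz/2,\ \Lambda(u/2)-\ln H\}.$$

Fix $v_0\in(0,u)$. By (16), $\psi^*$ is a strictly increasing function of $L$, so its law has infinite support. The functions $1$, $e^{u\psi^*}$ and $e^{v_0\psi^*}$ are therefore linearly independent on $\{|\psi^*|\le K\}$ for large $K$. Choose a bounded $h$, supported on this set, whose $G_0^*$-integrals against these three functions are $0$, $-1$ and $1$.

By (16), the law $(1+\tau h)G_0^*$ has divergence $\varepsilon_0-\tau a_0^*/H+O(\tau^2)$ from $F_0$. It is thus feasible for small $\tau>0$, and so $\bar\Lambda(v_0)>\Lambda(v_0)$. For $z=-\Lambda'(v_0)>0$, the only minimizer of $vz+\Lambda(v)$ is $v_0$. Since $\bar\Lambda\ge\Lambda$ and the minimum in $\bar J$ is attained, $\bar J(z)>J(z)$. ∎

### B. Gaussian density functions

**Corollary VI.2.** *Let $F_0\ne F_1$ be Gaussian distributions on $\mathbb R$.*

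1. *If the variances differ, then for any positive radii with disjoint balls, (3) has no solution once $n$ is large.*
2. *If the variances agree, then for all sufficiently small radii, (3) has a solution for every $n\ge1$.*
3. *If the variances agree, $\varepsilon_0=\varepsilon_1$, and the balls are disjoint, then $\gamma_0=\gamma_1\le4/3$, and (3) has a solution for all large $n$.*

*Proof.* If, say, $F_0$ has the smaller variance, then $L$ is a convex quadratic and $F_0[L>x]\ge e^{-Cx}$ for large $x$. Thus $\overline\beta_0=1<\gamma_0$, and part (c) applies. For equal variances $L$ is Gaussian and all tail exponents equal $2$. Part (a) then gives the second assertion. By part (b), only the bound $4/3$ remains to be proved.

Normalize to $F_0=\mathcal N(-\omega,1)$ and $F_1=\mathcal N(\omega,1)$. Symmetry and uniqueness give $u=1/2$ and $a_0^*=a_1^*$. Put

$$\alpha=a_0^*/H,\qquad\tau=1/(4\omega^2),\qquad\mathcal E=-\ln H.$$

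Since $H\ge H_{1/2}(F_0,F_1)$, one has $\mathcal E\le\omega^2/2$.

By (16), $L=\zeta(\psi^*)$ with $\zeta(x)=x+2\alpha\sinh(x/2)$. Under $Q^*$, the function $\psi^*$ therefore has the even density

$$p(x)\propto\zeta'(x)\exp\big(-\tau\zeta(x)^2/2+\alpha\cosh(x/2)\big).$$

For $x>0$, differentiation gives

$$-\frac{p'(x)}{xp(x)}-\tau=\frac{\alpha\sinh(x/2)}{2x}\Big[\tau\Big(2x\coth\frac x2+4+4\alpha\cosh\frac x2\Big)-1-\frac1{\zeta'(x)}\Big].$$

Both factors on the right are strictly increasing, and the first is positive. Their product thus crosses any nonnegative level at most once, and from below.

Let $p_0$ be the $\mathcal N(0,8\mathcal E)$ density. Since $1/(8\mathcal E)\ge\tau$, it follows that $p/p_0$ is unimodal on $(0,\infty)$. Both densities have mass one, and both give $\cosh(x/2)$ the mean $e^{\mathcal E}$. Hence $p-p_0$ changes sign exactly twice on $(0,\infty)$, in the order $-,+,-$.

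The classical sign-change argument [17] now applies. For $0<s<1/2$, $\cosh(sx)$ is a concave function of $\cosh(x/2)$. Subtract from it the affine function of $\cosh(x/2)$ that agrees with it at the two sign changes. The difference has the same sign as $p-p_0$, so

$$\int\cosh(sx)\,p(x)\,dx\ge\int\cosh(sx)\,p_0(x)\,dx=e^{4\mathcal Es^2}.$$

With $s=1/2-v$, this reads $\Lambda(v)-\ln H\ge\mathcal E(1-2v)^2$. Consequently $J(z)\ge z/2-z^2/(16\mathcal E)$. Since $J$ is nondecreasing,

$$J(z)\ge\tfrac34\min\{z/2,\mathcal E\}\ge\tfrac34\bar J(z).\qquad∎$$

## VII. Conclusion

The single-sample saddle point for KL balls has been extended to $n$ independent samples, and a sharp tail condition for this extension has been found. The results are collected in Table I. Of the two examples in [1], $\mathcal N(-1,1)$ against $\mathcal N(1,1)$ admits an exactly minimax likelihood ratio test at every sample size when the radii are small. In contrast, $\mathcal N(-1,1)$ against $\mathcal N(1,2)$ admits no least favorable pair at any large sample size.

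**Table I. Existence of a saddle point for KL balls**

| Condition on $L$ | Radii | Sample size | Saddle point |
|---|---|---|---|
| No tail condition [1] | Any disjoint balls | $n=1$ | Yes |
| Nonsingular, both $\underline\beta_j>1$ | Small | Every $n$ | Yes |
| Nonsingular, both $\underline\beta_j>\gamma_j$ | Fixed | All large $n$ | Yes |
| Some $\overline\beta_j<\gamma_j$ | Fixed | All large $n$ | No |

The theorem does not decide the boundary situation $\underline\beta_j\le\gamma_j\le\overline\beta_j$, and its existence statements do not cover singular $L$. The radius $\bar\varepsilon$ and the sample sizes from which (b) and (c) hold come from limit arguments and are not given numerically.
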